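# Mining Event Periodicity When Gaps Go Unrecorded: A GCD Law for the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Methods for finding periods in incomplete data usually assume that the surviving observations keep their timestamps. We study what happens when they do not. An event is an independent Bernoulli sequence with an arbitrary periodic vector of probabilities. Each time slot is silently deleted, independently, with a known probability $q\le 1/2$, and we see one long record. The least period belongs to a given set of candidates in $[1,P]$, and shifting by any proper divisor of it changes some probability by at least a fixed constant. Let $d$ be the largest greatest common divisor of two distinct candidates. We prove that the record length needed to find the period lies between $c\exp(c\,qd/\log 2d)$ and $\exp(C(1+qd)\log^4P)$.

For fixed $q>0$, periods that are prime numbers can therefore be found from quasipolynomially many observations, while general periods require $\exp(\Omega(P/\log P))$. The lower bound also raises the known bound for trace reconstruction of a string of $\ell$ probabilities, at constant deletion rate, from $\exp(\Omega(\sqrt\ell))$ to $\exp(\Omega(\ell/\log\ell))$.

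**Index Terms**—Periodicity, Incomplete Observations, Clock Drift, Trace Reconstruction

## 1 Introduction

A sensor can lose an observation in two ways. It may log that a reading is missing, or it may skip the reading and leave no sign of the gap. Li, Wang and Han [1] treated the first kind of loss. They described a periodic event by an arbitrary vector of probabilities, and showed that folding a long record at the true period exposes this vector at any positive sampling rate. They explicitly assumed that timestamps do not drift.

The second kind of loss breaks that assumption. Every skipped reading displaces all later ones, so the record's clock wanders away from the event's clock like a random walk. Algorithms for such data exist [2], [3], but we know of no earlier analysis of how much data an arbitrary periodic behavior requires. The answer turns out to depend on the arithmetic of the candidate periods, for reasons that the following example suggests.

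**Example 1.** *Suppose an event consists of two fast oscillations, with frequencies $a/T$ and $(a+1)/T$, where $a\approx T/3$. Within one cycle the clock drifts by about $\sqrt{qT}$ slots, which scrambles both. Their combined squared amplitude, however, oscillates at the slow frequency $1/T$ and survives the drift for many cycles.*

*Now suppose an event shows one smooth burst of fast oscillation every $d$ slots, and that some bursts have their sign reversed. The amplitude still reveals $d$. The pattern of signs, which determines the true period, is almost invisible.*

We show that, up to logarithmic factors in the exponent, the second situation is the only obstacle. Our contributions are the following. All concern independent Bernoulli events with known loss rates, and the first two assume the separation condition of Definition 1.

1. We give an algorithm that repeatedly filters and squares the signal. Given a budget $d$, it returns either the period or a divisor of the period larger than $d$. For $q\le1/2$ and fixed separation and sampling rate, it needs $\exp(O((1+qd)\log^4P))$ observations (Theorem 1).
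2. We show that any two candidate periods with greatest common divisor $d$ can be confused unless the record has length exponential in $\min\{qd,d/\log 2d\}$. Together with the algorithm, this gives the law stated in the abstract for every candidate set (Theorem 3).
3. We obtain a nearly exponential lower bound for the generalized trace reconstruction problem of Rivkin, Valiant and Valiant [4] (Theorem 2).

Section 2 sets up the problem. Section 3 presents the method, and Section 4 shows how to run it on a drifting record. Section 5 proves the lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Problem Formulation

We use the independent Bernoulli model of [1]. We say *least period* for what is called the prime period there, because prime numbers have their own role here.

**Definition 1 (Separated Vector).** *A periodic distribution vector is a periodic function $p:\mathbb Z\to[0,1]$. Let $T$ be its least period and let $0<\Delta\le1$. We call $p$ $\Delta$-separated if $\max_t|p(t+D)-p(t)|\ge\Delta$ for every proper divisor $D$ of $T$.*

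Some such condition is necessary, since an arbitrarily small perturbation can change the least period. This one requires a difference at only one timestamp.

**Definition 2 (Record).** *Let $0\le q<1$ and $0<\eta\le1$. Let $X(0),X(1),\dots$ be independent, with $X(t)\sim\mathrm{Bernoulli}(p(t))$. Delete each timestamp independently with probability $q$, and let $s_1<s_2<\cdots$ be the survivors. Independently for each $i$, set $Y_i=X(s_i)$ with probability $\eta$, and $Y_i={?}$ otherwise. The record of length $n$ is $Y_1,\dots,Y_n$. The timestamps $s_i$ are not observed.*

For $q=0$ this is the random observation model of [1]. For $q>0$, the Markov chain $s_i\bmod T$ has only positive transition probabilities. Folding at any fixed length then produces a flat histogram in the limit, so the periodicity measure of [1] tends to zero for every candidate.

**Problem 1.** *We are given $q,\eta,\Delta$ and a set $\mathcal T\subseteq\{1,\dots,P\}$ of at least two candidates. Find the least $n=n^*(\mathcal T)$ for which some estimator returns $T$ with probability at least $2/3$, for every $\Delta$-separated $p$ with least period $T\in\mathcal T$.*

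Throughout, we write
$$\lambda=\frac q{1-q},\qquad N=\max\Big\{N_0,\ \frac{8P}\Delta,\ \frac1\eta,\ \frac1{1-q}\Big\},$$
where $N_0$ is a sufficiently large absolute constant.

For a $T$-periodic function $f$, let $\langle f\rangle$ be its mean, let $\|f\|^2=\langle|f|^2\rangle$, and let $(Uf)(t)=f(t+1)$. Put $e(\theta)=e^{2\pi i\theta}$, and let $|\theta|$ be the distance from a frequency $\theta$ to $\mathbb Z$. We expand $f(t)=\sum_\xi\hat f(\xi)e(\xi t)$ over $\xi\in\frac1T\mathbb Z/\mathbb Z$. Finally, let $\mu=\langle p\rangle$ and $g=p-\mu$, so that $|g|\le1$.

Partial summation gives a fact that we use twice:

**(S)** If $f$ is $T$-periodic with mean zero, then $f=(U-I)f_1$ for a $T$-periodic $f_1$ with mean zero and $\sup|f_1|\le P\sup|f|$.

## 3 The Proposed Method

In this section we find the period from certain averages of nonlinear functions of $g$. Section 4 estimates these averages from the record.

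The method has two parameters, an integer budget $d\in[1,P]$ and a real number $\Lambda\in[2,N]$. Set
$$K=\frac{\log N}{\log\Lambda},\qquad J=\lfloor\log_2 2K\rfloor,\qquad m=\lceil20K^2\rceil,\qquad \alpha_j=N^{4-5\cdot2^j}.$$
Then $1\le K\le\log_2N$ and $K<2^J\le2K$. Moreover,
$$\alpha_0=1/N,\qquad \alpha_{j+1}=\alpha_j^2/N^4,\qquad \Lambda^{-m}\le\alpha_{J+1}.$$
Let $\mathcal F$ be the set of nonzero fractions modulo 1 with denominator at most $P$.

### 3.1 Certifying a Frequency

An approximate eigenfunction of the shift proves that its frequency is compatible with $T$.

**Lemma 1.** *If $\theta\in\mathcal F$ and $\theta\notin\frac1T\mathbb Z$, then $\|(U-e(\theta))F\|\ge4\|F\|/N^2$ for every $T$-periodic $F$.*

*Proof:* Every $\xi\in\frac1T\mathbb Z$ satisfies $|e(\xi)-e(\theta)|\ge4|\xi-\theta|\ge4/P^2$. Apply Parseval's identity. □

We search for such functions with band-pass filters. For $|z|<1$, define
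$$R_z=\sum_{a\ge0}z^aU^a,\qquad h(z)=\frac{|1-z|^2}{1-|z|^2},$$
with $0^0=1$. The number $h(z)$ will measure how sensitive $R_z$ is to drift. For $\theta\in\mathcal F$, put
$$\kappa=\frac{|\theta|^2}{d\Lambda^2},\qquad\kappa_i=\Big(1+\frac im\Big)\kappa,\qquad z_i=(1-\kappa_i)e(-\theta),\qquad W_\theta=\prod_{i=1}^m\kappa_iR_{z_i}.$$
Note that $N^{-5}\le\kappa\le1/16$.

**Lemma 2.** *The filter $W_\theta$ has the following properties.*

*(i) It does not increase the supremum norm.*

*(ii) Its Fourier multiplier equals 1 at $\theta$, and has modulus at most $\Lambda^{-m}$ wherever $|\xi-\theta|\ge\Lambda\kappa$.*

*(iii) Each of $W_\theta$ and $UW_\theta$ is a linear combination of at most $m+1$ operators $R_z$, with coefficients of total modulus at most $4\cdot11^m$. Each $z$ satisfies $|z|\le1-N^{-5}$ and $h(z)\le40d\Lambda^2$.*

*Proof:* Part (i) holds because $\kappa_i\sum_a|z_i|^a=1$. The $i$th factor has multiplier $\kappa_i/(1-(1-\kappa_i)e(\xi-\theta))$. This equals 1 at $\theta$. Since $|1-re(t)|\ge2|t|$ for $r\ge1/2$, its modulus is at most $\kappa/|\xi-\theta|$. This proves (ii).

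Partial fractions give $W_\theta=\sum_ic_iR_{z_i}$, where $c_i=\prod_l\kappa_l\prod_{l\ne i}z_i/(z_i-z_l)$. As $|z_i-z_l|=\kappa|i-l|/m$,
$$\sum_i|c_i|\le(2\kappa)^m\Big(\frac m\kappa\Big)^{m-1}\frac{2^{m-1}}{(m-1)!}\le11^m.$$
For $UW_\theta$, use $UR_z=(R_z-R_0)/z$ and $|z_i|\ge1/2$. Finally, $h(0)=1$ and $h(z_i)\le(\kappa_i^2+4\pi^2|\theta|^2)/\kappa_i\le40d\Lambda^2$. □

### 3.2 Descending to Lower Frequencies

The next lemma is the main step. If filtering does not produce an approximate eigenfunction, then squaring produces a much lower nonzero frequency.

**Lemma 3.** *Let $j\le J$. Let $f$ be $T$-periodic with $|f|\le1$, and suppose that $|\hat f(\theta)|\ge\alpha_j$ for some $\theta\ne0$. Put $F=W_\theta f$. Then $\|F\|\ge\alpha_j$, and at least one of the following holds.*

*(a) $\|(U-e(\theta))F\|\le\alpha_j/N^3$.*

*(b) For some $b\in\{0,1\}$, the function $Q_b=(U^bF)\overline F$ has $|\hat Q_b(\theta')|\ge\alpha_{j+1}$ at a frequency with $0<|\theta'|<2|\theta|^2/(d\Lambda)$.*

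*Proof:* Write $\alpha=\alpha_j$ and $\beta=\alpha_{j+1}$. Since $\hat F(\theta)=\hat f(\theta)$, we have $\|F\|\ge\alpha$.

Split $F=F_{\rm in}+F_{\rm out}$, where $F_{\rm in}$ contains the frequencies with $|\xi-\theta|<\Lambda\kappa$. Lemma 2 gives $\|F_{\rm out}\|\le\beta$ and $\|F_{\rm in}\|\le\|F\|\le1$. The function $(U^bF_{\rm in})\overline{F_{\rm in}}$ has only frequencies with $|\xi|<2\Lambda\kappa$. By Cauchy–Schwarz, it differs from $Q_b$ by at most $2\beta$ in mean absolute value. Hence $|\hat Q_b(\xi)|\le2\beta$ whenever $|\xi|\ge2\Lambda\kappa=2|\theta|^2/(d\Lambda)$.

Suppose (b) fails. Then $|\hat Q_b(\xi)|\le2\beta$ for all $\xi\ne0$. With $c_b=\langle Q_b\rangle$, it follows that $|Q_b-c_b|\le2T\beta$ pointwise. The identity $Q_0\cdot UF=Q_1\cdot F$ now gives
$$\|c_0UF-c_1F\|\le4T\beta\|F\|.$$
Taking the Fourier coefficient at $\theta$ yields $|c_0e(\theta)-c_1|\le4T\beta\|F\|/\alpha$. Since $c_0=\|F\|^2\ge\alpha^2$, the triangle inequality gives
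$$\|(U-e(\theta))F\|\le\frac{4T\beta}{\|F\|}+\frac{4T\beta}\alpha\le\frac{8T\alpha}{N^4}\le\frac\alpha{N^3}.\qquad\square$$

### 3.3 From Certificates to the Period

**Definition 3 (Cascade).** *A cascade is a list $(\theta_0,b_0,\dots,\theta_{j-1},b_{j-1},\theta_j)$ with $0\le j\le J$, $\theta_i\in\mathcal F$ and $b_i\in\{0,1\}$. It defines*
$$f_0=g,\qquad F_i=W_{\theta_i}f_i,\qquad f_{i+1}=(U^{b_i}F_i)\overline{F_i}.$$
*Its two scores are $\|F_j\|^2$ and $\|(U-e(\theta_j))F_j\|^2$.*

All these functions are bounded by 1. The method estimates both scores of every cascade. It **accepts** $\theta_j$ if the first estimate is at least $\alpha_j^2/2$ and the second is at most $\alpha_j^2/N^4$. It **outputs** the least common multiple $D$ of the reduced denominators of all accepted frequencies, or $D=1$ if there are none.

**Lemma 4.** *Let $p$ be $\Delta$-separated with least period $T\le P$. If every score is estimated within $N^{-20K}$, then $D$ divides $T$, and either $D=T$ or $D>d$.*

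*Proof:* The errors are at most $\alpha_j^2/N^6$ for every $j\le J$. An accepting cascade therefore has $\|F_j\|^2\ge\alpha_j^2/4$ and second score at most $2\alpha_j^2/N^4$. By Lemma 1, $\theta_j\in\frac1T\mathbb Z$. Thus $D$ divides $T$.

Suppose that $D<T$ and $D\le d$. Call a frequency *new* if it lies outside $\frac1D\mathbb Z$. By the definition of $D$, no new frequency is accepted. Only new frequencies contribute to $U^Dp-p$, so separation supplies a new $\theta_0$ with $|\hat g(\theta_0)|\ge\Delta/(2T)\ge\alpha_0$.

Suppose inductively that $\theta_j$ is new and $|\hat f_j(\theta_j)|\ge\alpha_j$, with $j\le J$. Case (a) of Lemma 3 would make us accept $\theta_j$, so case (b) holds. It supplies $b_j$ and $\theta_{j+1}$ such that $|\hat f_{j+1}(\theta_{j+1})|\ge\alpha_{j+1}$ and
$$0<|\theta_{j+1}|<\frac{2|\theta_j|^2}{d\Lambda}\le\min\Big\{|\theta_j|^2,\frac1{2d\Lambda}\Big\}.$$
In particular $0<|\theta_{j+1}|<1/D$, so $\theta_{j+1}$ is new.

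After $J+1$ steps, $0<|\theta_{J+1}|\le\Lambda^{-2^J}<1/N$. This is impossible for a multiple of $1/T$. □

## 4 Algorithm

We now estimate the scores. There are two difficulties. The scores involve powers such as $g(t)^2$, although each slot is read at most once. They also refer to distances in true time, which the record does not show.

Put
$$k=\lfloor8K\rfloor,\qquad\Gamma=K^2\log N,\qquad H=320Kd\Lambda^2+1.$$
Then $K^3=O(\Gamma)$, $2^k\le N^8$ and $H\le N^4$.

A *combination of cost $Z$* is a linear combination with at most $Z$ terms and coefficients of total modulus at most $Z$. Costs multiply under substitution. All combinations below are explicit and do not depend on $p$ or $T$. Implied constants may depend on an accuracy constant $c$, which is absolute in our application, and $N_0$ is chosen last.

### 4.1 Reduction to Chain Sums

**Definition 4 (Chain Sum).** *For integers $\nu_1,\dots,\nu_r\ge0$ and points $z_1,\dots,z_{r-1}$ of the open unit disc, let*
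$$M_\nu(z)=\sum_{a_1,\dots,a_{r-1}\ge1}\ \prod_{i=1}^{r-1}z_i^{a_i-1}\ \Big\langle\prod_{i=1}^r(U^{x_i}g)^{\nu_i}\Big\rangle,$$
*where $x_i=a_1+\dots+a_{i-1}$. Its size is $\sum_i\max(\nu_i,1)$. It is simple if every $\nu_i\le1$. The class $\mathcal C(H',a)$ consists of the chain sums of size at most $k$ with $h(z_i)\le H'$ and $|z_i|\le1-N^{-a}$ for all $i$.*

The weights $\prod_i z_i^{a_i-1}$ have total modulus $\prod_i(1-|z_i|)^{-1}$, which also bounds $|M_\nu(z)|$. We will use
$$h(zz')\le h(z)+h(z').\tag{1}$$
This follows by Cauchy–Schwarz from $|1-zz'|\le|1-z|+|z||1-z'|$ and $1-|zz'|^2=(1-|z|^2)+|z|^2(1-|z'|^2)$.

**Lemma 5.** *Every score equals a combination of cost $e^{O(\Gamma)}$ of members of $\mathcal C(H-1,5)$.*

*Proof:* The second score is $2\langle F_j\overline{F_j}\rangle-2\operatorname{Re}\big[e(-\theta_j)\langle(UF_j)\overline{F_j}\rangle\big]$. Since $g$ is real, conjugation preserves the class of chain sums. So it suffices to treat $\langle(U^bF_j)\overline{F_j}\rangle$ for $b\in\{0,1\}$.

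Expand every filter by Lemma 2(iii). We obtain a combination of cost at most $(4\cdot11^m)^k=e^{O(\Gamma)}$ of expressions
$$\sum_x\ \prod_{\text{edges }u\to v}z_{uv}^{x_v-x_u}\ \Big\langle\prod_{\text{leaves }v}U^{x_v}g\Big\rangle.$$
Here the edges form a complete binary tree with $2^{j+2}-1\le k$ vertices. The sum is over integer positions with $x_{\rm root}=0$ and $x_v\ge x_u$ along every edge.

Split the sum according to the relative order of the positions, including ties. There are at most $k^k$ orders. For each order, sum over the gaps between consecutive distinct positions. Each gap is spanned by at least one edge, and its variable is the product of the weights $z_{uv}$ of those edges. The exponent $\nu_i$ counts the leaves at the $i$th position. The result is a chain sum times a coefficient of modulus at most 1. By (1), its variables have $h\le40kd\Lambda^2\le H-1$. □

### 4.2 Removing Repeated Factors

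A periodic function of mean zero is almost annihilated by every sufficiently smooth window. We use this to replace a repeated value of $g$ by values at unused positions.

**Lemma 6.** *For every constant $c$, each member of $\mathcal C(H-1,5)$ is within $e^{-c\Gamma}$ of a combination of cost $e^{O(\Gamma)}$ of simple members of $\mathcal C(H,21)$.*

*Proof:* Put $L=N^{20}$, $v=L^2$ and $\tau=e^{-1/(2kL)}$. Let $u=\lceil C_1K^2\rceil$, with $C_1$ chosen below. Suppose that $\nu_b\ge2$, and let $S=\{x_i-x_b:i\ne b\}$. Define
$$\omega(t)=1-(1-e^{-|t|/L})^u,\qquad\pi(t)=\prod_{s\in S}\Big[(\tau^{t\operatorname{sgn}s}-\tau^{|s|})\sum_{i=0}^{v-1}\tau^{i|s|}\Big].$$
Then $\omega(0)=1$, $\pi$ vanishes on $S$, and $|\pi(0)-1|\le k\tau^v$. Also, $\pi(t)$ is a sum of at most $(2v)^k$ terms of the form
$$\pm\tau^{jt}\prod_{s\in S}\tau^{j_s|s|},\qquad|j|\le k,\quad j_s\ge0.\tag{2}$$

For $|j|\le k$, the function $\omega(t)\tau^{jt}$ has $u-1$ continuous derivatives on $\mathbb R$. On each half-line it is a combination of cost $2^u$ of functions $e^{-\gamma|t|}$ with $1/(2L)\le\gamma\le2u/L$. Its $u$th derivative therefore has integral norm at most $4L(4u/L)^u$. The same bound holds for the $\ell^1$ norm of its $u$th difference on $\mathbb Z$. Applying (S) $u$ times and summing by parts gives, for all $y$,
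$$\Big|\sum_{t\in\mathbb Z}\omega(t)\tau^{jt}g(y+t)\Big|\le4L(4uP/L)^u.$$
Consequently,
$$\Big|g(y)+\sum_{t\notin S\cup\{0\}}\omega(t)\pi(t)g(y+t)\Big|\le\delta:=k\tau^v+4L(2v)^k(4uP/L)^u.\tag{3}$$

Use (3) to replace one factor of $(U^{x_b}g)^{\nu_b}$. Expand $\omega$ and $\pi$, and split according to the place of $x_b+t$ among the old positions. This gives a combination of chain sums of cost
$$B=(k+1)2^u(2v)^k.$$
The size is unchanged, and $\sum_i\max(\nu_i-1,0)$ has decreased by one.

By (2), every old gap, and each part of a divided gap, has its variable multiplied by a number in $(0,1]$. A new gap at either end has a variable in $(0,e^{-1/(2L)}]$. Thus, after any number of rounds, each variable is a multiple, by a number in $(0,1]$, of an original variable or of $e^{-1/(2L)}$. Since $h\le1$ on $[0,1)$, inequality (1) gives $h\le H$. The moduli are at most $1-1/(4L)\le1-N^{-21}$.

After at most $k$ rounds all terms are simple. The cost is at most $B^k=e^{O(\Gamma)}$, and the total error is at most $kB^k(4L)^k\delta$. The first term of $\delta$ contributes at most $e^{O(\Gamma)-N}$. The second contributes at most
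$$N^{O(K^2)}(2^k\cdot4uP/L)^u\le N^{O(K^2)-u},$$
with implied constant independent of $C_1$. Taking $C_1$, and then $N_0$, large completes the proof. □

### 4.3 Correcting for Drift

Simple chain sums with $h(z_i)\le1/(2\lambda)$ can be read directly from the record, as Lemma 8 will show. We reach the others by extrapolation. For $\lambda=0$, interpret $1/(2\lambda)$ as $\infty$.

**Lemma 7.** *For every constant $c$, each simple member of $\mathcal C(H,21)$ is within $e^{-c\Gamma}$ of a combination of cost $e^{O((1+\lambda H)\Gamma)}$ of simple members of $\mathcal C(1/(2\lambda),48)$.*

*Proof:* There is nothing to prove if $\lambda H\le1/2$. Otherwise, define for $|y|<1$
$$\zeta_i(y)=\frac{1+z_i}{1-z_i}-\frac1{2H}+4\lambda\frac{1-y}{1+y},\qquad z_i(y)=\frac{\zeta_i(y)-1}{\zeta_i(y)+1}.$$
For $\zeta=(1+z)/(1-z)$ we have $\operatorname{Re}\zeta=1/h(z)$ and $1-|z|^2=4\operatorname{Re}\zeta/|\zeta+1|^2$. Hence $\operatorname{Re}\zeta_i(y)\ge1/(2H)$, and
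$$\frac{|1+y|^2}{1-|z_i(y)|}\le H\,|(1+y)(\zeta_i(y)+1)|^2\le N^{47}.\tag{4}$$
So $\Phi(y)=(1+y)^{2k}M_\nu(z(y))$ is analytic on the unit disc and bounded there by $N^{O(K)}$.

At $y_*=(8\lambda H-1)/(8\lambda H+1)\in(3/5,1)$ we recover the original point $z$. On the circle $|y|=1/3$ we have $\operatorname{Re}\zeta_i(y)\ge2\lambda$. With (4), this places $M_\nu(z(y))$ in $\mathcal C(1/(2\lambda),48)$.

Interpolate $\Phi$ at the $s$ points $y_j=e(j/s)/3$ by a polynomial of degree less than $s$, and evaluate at $y_*$. The weight of $\Phi(y_j)$ is $s^{-1}\sum_{i<s}(y_*/y_j)^i$, so the cost is at most $3^s$. Interpolation preserves $y^i$ for $i<s$. For $i\ge s$, it replaces $y_*^i$ by a number in $[0,y_*^i]$. By Cauchy's bound on the Taylor coefficients, the error is at most $N^{O(K)}y_*^s/(1-y_*)$. This is below $e^{-c\Gamma}$ for some $s=O(\lambda H\Gamma)$. Finally, divide by $(1+y_*)^{2k}$, noting that $|1+y_j|\le1+y_*$. □

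The transition operator of the chain $s_i\bmod T$ is $V=(1-q)U(I-qU)^{-1}$. For $\nu\in\{0,1\}^r$ and lags $l_i\ge1$, define the *lagged moment*
$$C_\nu(l)=\big\langle g^{\nu_1}V^{l_1}\big(g^{\nu_2}V^{l_2}(\cdots g^{\nu_r})\big)\big\rangle.$$

**Lemma 8.** *Each simple member of $\mathcal C(1/(2\lambda),48)$ is within $\exp(-N^{10})$ of a combination of cost $N^{O(K)}$ of lagged moments with $r\le k$ and $l_i\le N^{60}$. If $n\ge2kN^{60}$, each such moment can be estimated from the record in $O(kn)$ operations, with expected absolute error at most $N^{O(K)}/\sqrt n$.*

*Proof:* Put $w_i=(z_i-q)/(1-q)$. The identity
$$(1-q)^2(1-|w_i|^2)=(1-q)(1-|z_i|^2)-q|1-z_i|^2$$
and the bound on $h(z_i)$ give $|w_i|\le1-N^{-49}$. Summing geometric series gives
$$\sum_{a\ge1}z_i^{a-1}U^a=\frac1{1-q}\sum_{l\ge1}w_i^{l-1}V^l.$$
Therefore
$$M_\nu(z)=(1-q)^{1-r}\sum_l\Big(\prod_iw_i^{l_i-1}\Big)C_\nu(l).$$
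Since $|C_\nu(l)|\le1$, truncation at $l_i\le N^{60}$ proves the first claim.

Let $A_i=\mathbf 1[Y_i=1]/\eta$. Given the timestamps, these variables are independent with means $p(s_i)$. Put
$$Z_i=\prod_{j=1}^r(A_{i+l_1+\dots+l_{j-1}}-\mu)^{\nu_j},$$
so that $|Z_i|\le N^k$. Conditional on $s_1,\dots,s_i$ and $Y_1,\dots,Y_{i-1}$, the mean of $Z_i$ is $\phi(s_i)$. Here $\phi$ is the function inside the brackets defining $C_\nu(l)$. The centered variables $Z_i-\phi(s_i)$ are uncorrelated at distances greater than $kN^{60}$.

Next, $I-V=(I-U)(I-qU)^{-1}$. By (S), $\phi-\langle\phi\rangle=(I-V)\psi$ for some $\psi$ with $|\psi|\le4P$. Thus $\sum_i(\phi(s_i)-\langle\phi\rangle)$ differs by at most $8P$ from the martingale $\sum_i(\psi(s_{i+1})-V\psi(s_i))$. Combining the two variance bounds, the average of $Z_i$ over $i\le n/2$ has root mean square error at most $N^{O(K)}/\sqrt n$.

The same argument applies to the average $\hat\mu$ of the $A_i$. Replacing $\mu$ by $\hat\mu$ changes each $Z_i$ by at most $kN^k|\hat\mu-\mu|$. The resulting average is the required estimator. □

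### 4.4 Sample and Time Complexity

The algorithm expands every score by Lemmas 5–8, substitutes the empirical moments, and applies the rule of Section 3.3. We count complex arithmetic and evaluations of elementary functions as single operations.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $1\le d\le P$, $2\le\Lambda\le N$ and $K=\log N/\log\Lambda$. Suppose that*
$$n\ge\exp\big(C(1+\lambda d\Lambda^2K)K^2\log N\big).$$
*For every $\Delta$-separated $p$ with least period $T\le P$, with probability at least $1-1/N$, the algorithm outputs a divisor $D$ of $T$ such that $D=T$ or $D>d$. It uses $n^{O(1)}$ operations.*

*Proof:* Apply Lemma 5. Then apply Lemmas 6 and 7, each with $c$ large enough to absorb the cost accumulated before it, which is $e^{O(\Gamma)}$. The cost is now $e^{O((1+\lambda H)\Gamma)}\le\exp(N^7)$, so the truncation error of Lemma 8 is negligible. Each score is thereby within $N^{-20K}/2$ of a combination of lagged moments of cost $e^{O((1+\lambda H)\Gamma)}$.

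The expected sampling error of each combination is at most $e^{O((1+\lambda H)\Gamma)}/\sqrt n$. There are at most $2(2P^2)^{J+1}=e^{O(\Gamma)}$ cascades. For large $C$, Markov's inequality and a union bound show that, with probability at least $1-1/N$, the real parts of all estimates are within $N^{-20K}$ of the scores. Lemma 4 then applies. The formulas above list all terms in $e^{O((1+\lambda H)\Gamma)}=n^{O(1)}$ operations, and each term is estimated in $O(kn)$ operations. □

Take $d=1$ and $\Lambda=2$, with $q,\eta,\Delta$ fixed. Then quasipolynomial data and time suffice to find a divisor $D>1$ of any period $T>1$.

## 5 Lower Bounds

We now make the second half of Example 1 precise. A *trace* of a finite string of probabilities is obtained by drawing its bits independently and then deleting each with probability $q$.

### 5.1 A Burst with a Hidden Sign

**Theorem 2.** *There are absolute constants $c>0$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$. There exist strings $p^+,p^-\in[1/4,3/4]^\ell$ that differ by at least $1/4$ in at least $\ell/11$ positions. For every $q\in[0,1)$, their trace distributions have total variation distance at most*
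$$4\exp(-c\min\{q\ell,\ \ell/\log\ell\}).$$

*Proof:* Further deletion cannot increase the distance, so we may assume $q\le1/2$. Let $\rho=\ell/(20\log\ell)$, and define
$$\psi(x)=\exp(-e^{x/\rho}),\qquad\varphi(x)=\psi(x-0.6\ell)\,\psi(0.4\ell-x),\qquad p^\pm_x=\frac12\pm\frac{(-1)^x\varphi(x)}4.$$
On $[0.45\ell,0.55\ell]$ we have $\varphi\ge e^{-2/\ell}\ge1/2$, which gives the required differences. Outside $[0.3\ell,0.7\ell]$ we have $\varphi\le e^{-\ell^2}$.

Let $u=\lfloor c_1\min\{q\ell,\ell/\log\ell\}\rfloor$ for a small constant $c_1$. We show that the distance is at most $2^{1-u}$, and we may assume $u\ge1$.

*Sliding a window.* Let $A=\lfloor\ell/5\rfloor$. For $s=0,\dots,u$, form a string of length $\ell$ from three consecutive pieces:

- $A+s$ copies of $1/2$;
- the core $v_j(s)=\frac12+\frac14(-1)^j\varphi(j+s)$, for $A<j\le\ell-A$;
- $A-s$ copies of $1/2$.

Up to $e^{-\ell^2}$ per entry, this string is $p^+$ for even $s$ and $p^-$ for odd $s$. Let $\mathcal Q(s)$ be its trace distribution, and let $\mathcal Q^\pm$ be those of $p^\pm$. With $\nabla$ denoting the forward difference in $s$, we get
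$$2^{u-1}\|\mathcal Q^+-\mathcal Q^-\|_1\le\|\nabla^u\mathcal Q(0)\|_1+2^u\ell e^{-\ell^2}.\tag{5}$$

The two outer pieces produce fair bits, so only their numbers of survivors matter. Hence $\mathcal Q(s)$ is the image, under a Markov kernel independent of $s$, of
$$\mathrm{Bin}(A+s,1-q)\otimes\mathcal V(s)\otimes\mathrm{Bin}(A-s,1-q),\tag{6}$$
where $\mathcal V(s)=\bigotimes_j\mathrm{Bernoulli}(v_j(s))$. We bound the differences of order $i\le u$ of each factor, with all arguments in $[0,u]$.

*The binomial factors.* Their $i$th differences have the form
$$\pm(1-q)^i(\delta_1-\delta_0)^{*i}*\mathrm{Bin}(A',1-q),\qquad A'\ge A-u.$$
Split the binomial into $u$ convolution factors, each with at least $\lfloor(A-u)/u\rfloor$ trials. By unimodality, convolving one factor with $\delta_1-\delta_0$ gives norm twice its largest atom. This is $O(\sqrt{u/(q\ell)})\le1/10$ for small $c_1$. So the $i$th difference has norm at most $10^{-i}$.

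*The core.* The measure $\mathcal V(s)$ extends to an entire function of $s$. In the strip $|\operatorname{Im}x|\le\rho$ we have $|\psi(x)|\le\exp(-e^{\operatorname{Re}x/\rho}/2)\le1$. Thus, for real $x$ and complex $|s|\le\rho$,
$$|\psi(x+s)-\psi(x)|\le\frac{|s|}\rho\,\chi(x/\rho),\qquad\chi(y)=e^{y+1}\exp(-e^{y-1}/2).$$
The function $\chi^2$ is unimodal and integrable. It follows that $\sum_j|v_j(s)-v_j(0)|^2=O(|s|^2/\rho)$. Cauchy–Schwarz with respect to $\mathcal V(0)$ gives
$$\|\mathcal V(s)\|_1^2\le\prod_j\Big(1+\frac{|v_j(s)-v_j(0)|^2}{v_j(0)(1-v_j(0))}\Big)\le e^{O(|s|^2/\rho)}.$$
For small $c_1$, this implies $\|\mathcal V(s)\|_1\le2^u$ on $|s|\le11u$. Cauchy's estimate on circles of radius $10u$ bounds the norm of the $i$th derivative on $[0,u]$ by $i!(10u)^{-i}2^u\le10^{-i}2^u$. An $i$th difference is an average of $i$th derivatives, so it obeys the same bound.

Leibniz's rule for differences, applied to (6), now gives $\|\nabla^u\mathcal Q(0)\|_1\le2^u(3/10)^u\le1$. By (5), the total variation distance is at most $2^{-u}+\ell e^{-\ell^2}\le2^{1-u}$. □

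In particular, for fixed $q>0$, estimating a string of $\ell$ probabilities to total absolute error $\ell/100$ requires $\exp(\Omega(\ell/\log\ell))$ independent traces.

### 5.2 The GCD Law

Theorems 1 and 2 combine to give our main result.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $0\le q<1$, $0<\eta\le1$ and $0<\Delta\le1/4$. Let $\mathcal T\subseteq\{1,\dots,P\}$ have at least two elements, and put*
$$d=\max\{\gcd(T,T'):T,T'\in\mathcal T,\ T\ne T'\}.$$
*Then*
$$c(1-q)\exp\Big(c\min\Big\{qd,\frac d{\log2d}\Big\}\Big)\ \le\ n^*(\mathcal T)\ \le\ \exp\big(C(1+\lambda d)\log^4N\big).$$
*If $\lambda d\le N^{-\gamma}$ for some $\gamma\in(0,1]$, then also $n^*(\mathcal T)\le N^{C/\gamma^3}$. Both upper bounds are attained with a number of operations polynomial in the stated record length.*

*Proof:* Run the algorithm with budget $d$, and suppose it succeeds. If $D\le d$, then $T=D$. If $D>d$, then at most one candidate is divisible by $D$, and that candidate is $T$. Theorem 1 with $\Lambda=2$ gives the first upper bound. With $\Lambda=\max\{2,N^{\gamma/2}\}$, we have $K\le2/\gamma$ and $\lambda d\Lambda^2\le4$, which gives the second.

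For the lower bound, note that $n^*\ge1$. By decreasing $c$, we may therefore assume $d>\ell_0$. Take $p^\pm$ from Theorem 2 with $\ell=d-1$, and form the blocks $B^\pm=(1,p^\pm)$ of length $d$. For a multiple $T$ of $d$, let $p^{(T)}$ repeat the pattern consisting of one block $B^-$ followed by $T/d-1$ blocks $B^+$.

Consider a shift by a proper divisor $D$ of $T$. If $d\nmid D$, it aligns an entry equal to 1 with an entry at most $3/4$. If $d\mid D$, it aligns $B^-$ with $B^+$. So $p^{(T)}$ has least period $T$ and is $1/4$-separated.

Choose distinct candidates $T,T'$ with greatest common divisor $d$. Couple the traces of corresponding blocks of $p^{(T)}$ and $p^{(T')}$ optimally, and use the same choices of the symbol "?" in both records. Let $n'=\lceil10n/(1-q)\rceil$. By Markov's inequality, the first $n'$ blocks of $p^{(T)}$ supply $n$ survivors with probability at least $9/10$. The two records of length $n$ therefore have total variation distance at most
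$$\frac1{10}+4n'\exp(-c\min\{q\ell,\ell/\log\ell\}).$$
An estimator that succeeds with probability $2/3$ on both needs this distance to be at least $1/3$. The bound follows. □

**Example 2.** *Fix $0<q<1$, $\eta$ and $\Delta\le1/4$. Period $T$ can always be distinguished from period $T+1$ with $\exp(O(\log^4T))$ observations. Distinguishing $T$ from $2T$ can require $\exp(\Omega(T/\log T))$.*

*Likewise, if the candidates are all primes up to $P$, then $\exp(O(\log^4P))$ observations determine the period. Learning the behavior itself is much harder. For $\ell=T-1$, the repetitions of $B^+$ and of $B^-$ differ by at least $1/4$ somewhere under every alignment. Yet the coupling above shows that telling them apart takes $\exp(\Omega(T/\log T))$ observations, even when $T$ is a known prime.*

## 6 Related Work

The periodic distribution vector and the model of marked missing observations come from [1]. Other methods for missing or irregular data [6], [7], [8] also rely on observed times, and periodicity testers [9] choose the positions they read. WARP [2] and asynchronous pattern mining [3] tolerate misalignment, but do not bound the record length needed for arbitrary probabilistic behaviors.

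Our record can be viewed as a noisy periodic scenery seen along a random walk. Matzinger and Lember [10] and Finucane, Tamuz and Yaari [11] studied when such sceneries, without noise, are identifiable from unlimited data. Our question is quantitative.

The closest techniques come from trace reconstruction. The substitution $z=q+(1-q)w$ and the use of complex analysis go back at least to [12], [13], and versions with several bits appear in [14], [15]. Narayanan and Ren [15] reconstruct circular binary strings of known length $\ell$ from $\exp(\tilde O(\ell^{1/3}))$ traces when $\ell$ has at most two prime factors.

Burudgunte, Valiant and Wang [5] obtained a quasipolynomial bound for ordinary binary trace reconstruction. We owe to that work the idea of passing through doubly logarithmically many scales with a polynomial loss at each. Our setting has probabilities in place of bits and no marked cycle boundaries. By Example 2, reconstructing the behavior cannot give our upper bound.

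Rivkin, Valiant and Valiant [4] introduced trace reconstruction for strings of probabilities. They proved a lower bound of $\exp(\Omega(\sqrt\ell))$ for deletion rates of order at least $\ell^{-1/2}$. Their construction also combines alternating signs with a smooth profile. Theorem 2 uses a different profile and a sliding-window argument to raise the exponent to $\min\{q\ell,\ell/\log\ell\}$.

Creating spectral lines by quadratic operations is classical in signal processing [16]. Cascades of filters and moduli form Mallat's scattering transform [17], and splitting products of iterated sums by order is the quasi-shuffle product [18]. The new ingredients of our upper bound are the alternative in Lemma 3, its arithmetic use in Lemma 4, and the removal of repeated factors in Lemma 6. No theorem from the cited papers is assumed in our proofs.

## 7 Conclusion

For separated Bernoulli events with independent unrecorded gaps, the difficulty of period detection is governed by the deletion rate times the largest common divisor of two candidates. When $q$ is bounded away from 1 and this product is large, our bounds determine the logarithm of the sample complexity up to polylogarithmic factors. When the product is at most polylogarithmic, quasipolynomially many observations suffice.

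The algorithm is a theoretical one, with large constants, and it requires the loss rates to be known. We have not determined whether polynomially many observations suffice for prime periods at a constant deletion rate. Our lower bound uses probabilities strictly between 0 and 1, so noiseless periodic strings may be easier. Insertions, unknown deletion rates and the periodic Markov chains of [1] also remain open.
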